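\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inj}{inj}

\title{Non-asymptotic global error bounds for curvature corrected approximation of manifold-valued data}
\author{Claude}
\date{Autonomous unpublished manuscript}

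\begin{document}
\maketitle

\begin{abstract}
Data on a Riemannian manifold are often approximated in a single tangent space, although the error that matters is the geodesic distance $D$. On symmetric spaces, Diepeveen, Chew and Needell showed that $D^2$ agrees with an explicit quadratic form $F$, the curvature corrected error, up to a cubic remainder. This does not say what $F$ means when the residual is large or the data are far from the point of linearization.

In this work we compare $D$ and $F$ globally. First, for all data and all residuals on a simply connected symmetric space with curvature in $[-k^2,0]$, we prove
\[
\frac{e^{-2kD}-1+2kD}{2k^2}\le F\le \frac{e^{2kD}-1-2kD}{2k^2}
\qquad\text{and}\qquad
D^2\le \Bigl(1+\frac53\operatorname{rank}\Bigr)F,
\]
and we give explicit bounds on all other symmetric spaces. Next, we deduce that in non-positive curvature a minimizer of $F$ over any set is quasi-optimal for the true error, wherever the point of linearization lies. Finally, we show that the two envelopes are optimal within factors $\sqrt2$ and $2$, that the growth with the rank is necessary, and that symmetry cannot be dropped.
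\end{abstract}

\section{Introduction.}

Many data sets take their values in a symmetric Riemannian manifold. Diffusion tensors and covariances lie in the space $\PP(m)$ of positive definite $m\times m$ matrices, hierarchical data are embedded in hyperbolic space $\mathbb{H}^d$, and directions and subspaces lie in spheres and Grassmannians. A convenient way to compress an array $\T$ of such data is to choose a point $p$, to approximate $\log_p\T$ by a structured array $\Xi$ of tangent vectors, and to return $\exp_p\Xi$. The quality of the result is measured by the \emph{global approximation error} $d(\T,\exp_p\Xi)^2$, which is in general a non-convex function of $\Xi$.

The main theorem of Diepeveen, Chew and Needell \cite[Theorem 3.4]{DCN} states that on a symmetric manifold
\begin{equation}\label{eq:DCN}
d(\T,\exp_p\Xi)^2=\FF(\Xi)+\mathcal{O}(\epsilon^3),\qquad \epsilon:=\|\Xi-\log_p\T\|.
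\end{equation}
Here the \emph{curvature corrected approximation error} $\FF$ is a weighted least squares error whose weights come from the curvature tensor at $p$. Minimizing $\FF$ is the basis of the algorithms in \cite{DCN,CDN}.

However, \eqref{eq:DCN} concerns the limit $\epsilon\to0$ for fixed data, and its constant is not specified. The correction matters most for data far from $p$ in negative curvature, where the weights are exponentially large, and a low-rank approximation need not have a small residual. In this work we therefore ask how well $\FF$ describes the global approximation error for \emph{arbitrary} $p$, $\T$ and $\Xi$.

\subsection{Related work.}

Consider one data point at distance $r$ from $p$. Write $D$ for the geodesic error and $F$ for the curvature corrected error.

\paragraph{Local expansions.}
Besides \eqref{eq:DCN}, expansions of $D$ for data near $p$ were given by Zimmermann \cite{Zim} and, building on work of Gavrilov, by Pennec \cite{Pen}. Explicit remainders can be obtained from the bounds on the Hessian of $\exp_p$ due to Lezcano-Casado \cite[Theorem 1.2]{LC}. These bounds are moderate on compact spaces, but grow exponentially with $r$ in negative curvature.

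\paragraph{Global comparison bounds.}
Jacobsson, Vandebril, Van der Veken and Vannieuwenhoven \cite[Theorem 3]{JVVV} used Toponogov's theorem to bound $D$ from above in terms of $\epsilon$ and a lower curvature bound. Recently, Sharon and Wendland \cite[Theorem 3.3]{SW} proved that on $\PP(m)$, linearized at the identity,
\begin{equation}\label{eq:SW}
\epsilon\le D\le \frac{\sinh a}{a}\,\epsilon,
\end{equation}
where $e^{2a}$ is the larger of the condition numbers of the data point and its approximation. They also give an analogue on Hadamard manifolds \cite[Theorem 3.5]{SW}. These are the closest non-asymptotic results that we know of. They compare $D$ with the uncorrected error $\epsilon$, and both constants in \eqref{eq:SW} are sharp. So a comparison with $\epsilon$ must leave $D$ undetermined up to a factor that can be exponential in $r$. We will see that a comparison with $F$ removes this factor.

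\paragraph{Related techniques.}
Our proofs use the classical interaction picture, i.e., the curve $e^{-tX}e^{t(X+V)}$ behind the formulas of Duhamel and Dyson, and the closed form of Jacobi fields on symmetric spaces, as in \cite{BBSW,DCN}. Envelopes of the form $e^{\pm x}\mp x-1$ appear in Bach's analysis of logistic regression \cite{Bach}, and self-concordance estimates for the squared distance along geodesics were proved in \cite{HNW}. Those works bound a third derivative, whereas we integrate an exact second order identity in the radial direction. The integral of a maximum of probability densities, which occurs in Lemma~\ref{lem:domination}, is known in coding theory from the work of Shtarkov \cite{Sht}.

\subsection{Specific contributions.}

Our main result is Theorem~\ref{thm:main}. It implies \eqref{eq:DCN} on every complete locally symmetric manifold. The contributions are as follows.

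\paragraph{Two-sided bounds without a smallness assumption.}
On simply connected symmetric spaces with curvature in $[-k^2,0]$ we prove the two envelopes stated in the abstract. They give
\[
-\tfrac13 kF\le D-\sqrt F\le kF .
\]
The constants do not depend on $r$, on the dimension or on the rank. If there is a compact factor, the only further quantity that enters is the margin between the data and the conjugate locus of $p$.

\paragraph{The curvature corrected error as a global majorant.}
On the same spaces we prove $D^2\le\Lambda F$ for all residuals. One may take $\Lambda=2$ on $\mathbb{H}^d$, $\Lambda=m$ on $\PP(m)$, and $\Lambda=1+\frac53\operatorname{rank}$ in general. There is also a rank-free choice of $\Lambda$ that is logarithmic in $r$. As a consequence, curvature corrected minimizers are quasi-optimal for the true error.

\paragraph{Sharpness.}
For every value of $D$, the two envelopes are optimal over this class of spaces within factors $\sqrt2$ and $2$. Both the linear and the logarithmic growth of $\Lambda$ are necessary. Moreover, the inequality behind the majorant holds on a complete manifold if and only if the manifold is locally symmetric.

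\subsection{Outline.}

Section~\ref{sec:notation} fixes notation and lists the standard facts that we use. In Section~\ref{sec:main} we treat the two signs of curvature separately and then prove the main theorem. Section~\ref{sec:quasi} applies it to curvature corrected minimizers. Section~\ref{sec:sharp} is devoted to sharpness, and Section~\ref{sec:conclusions} concludes.

\section{Notation.}\label{sec:notation}

\subsection{Riemannian geometry and symmetric spaces.}

All manifolds are smooth, connected and complete. Let $p\in\M$ and $X,V\in T_p\M$, and put $Y:=X+V$. We think of $X$ as the logarithm of a data point and of $V$ as the residual. Let $J$ be the Jacobi field along $t\mapsto\exp_p(tX)$ with $J(0)=0$ and $J'(0)=V$. We regard $J$ as a curve in $T_p\M$ by parallel transport, and define
\[
D:=d(\exp_pX,\exp_pY),\qquad F:=\|J(1)\|^2,\qquad L:=\int_0^1\|J'(t)\|\,dt .
\]

Suppose that $\M$ is locally symmetric, i.e., $\nabla R=0$. Let $\{\theta_j\}$ be an orthonormal eigenbasis of $R(\cdot,X)X$ with eigenvalues $\kappa_j$, and let $v_j:=(V,\theta_j)$. The Jacobi equation has constant coefficients in a parallel frame, so
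\begin{equation}\label{eq:F}
J(t)=\sum_j t\,\beta(t^2\kappa_j)\,v_j\theta_j,\qquad F=\sum_j\beta(\kappa_j)^2v_j^2,
\end{equation}
where $\beta(\kappa)$ equals $\sinh(\sqrt{-\kappa})/\sqrt{-\kappa}$, $1$ or $\sin(\sqrt\kappa)/\sqrt\kappa$ for negative, zero or positive $\kappa$. Thus $F$ is the curvature corrected error of \cite{DCN}. The function $\beta$ is positive and decreasing on $(-\infty,\pi^2)$.

The universal cover of $\M$ is a symmetric space and splits as $\M_-\times\M_+$. Here $\M_+$ is simply connected of compact type, and $\M_-$ is a product of a Euclidean space and irreducible spaces of non-compact type. We call spaces of the form $\M_-$ \emph{Hadamard symmetric}. Throughout, $k>0$ is a number such that all sectional curvatures lie in $[-k^2,k^2]$. We use the following facts about simply connected symmetric spaces, see \cite[Chapters IV--VII and X]{Hel}.

\begin{itemize}
\item[(S1)] The space is a quotient $G/K$, where $G$ acts by isometries and $K$ is the stabilizer of $p$. The Lie algebra splits as $\fg=\fk\oplus\fp$ with $\fp\cong T_p\M$ invariant under $\Ad(K)$. For $Z\in\fg$, the curve $s\mapsto e^{sZ}p$ has initial velocity $Z_\fp$, the $\fp$-component of $Z$. For $U\in\fp$ we have $\exp_pU=e^Up$, and the differential of $e^U$ at $p$ is parallel transport along $s\mapsto e^{sU}p$. The operator $\ad_U$ maps $\fk$ to $\fp$ and $\fp$ to $\fk$, and $R(\cdot,U)U=-\ad_U^2|_\fp$.

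\item[(S2)] The inner product extends from $\fp$ to $\fg$, with $\fk\perp\fp$, so that $\ad_U$ for $U\in\fp$ is symmetric in the case of $\M_-$ and skew-symmetric in the case of $\M_+$. On an irreducible factor one uses a multiple of the Killing form, twisted by the Cartan involution in the non-compact case. On the Euclidean factor one takes for $G$ the group of translations.

\item[(S3)] On an irreducible space of non-compact type and rank $\rho$, for each $X$ there are $s_1,\dots,s_\rho\ge0$ such that every $\sqrt{-\kappa_j}$ has the form $\sum_i m_is_i$ with integers $0\le m_i\le h$. The $s_i$ are the values of the simple restricted roots on $X$, for a closed Weyl chamber containing $X$, and $h$ is the largest coefficient of the highest restricted root. Always $h\le6$. For type $A$, which covers $\mathbb{H}^d$ and the non-flat factor of $\PP(m)$, we have $h=1$.

\item[(S4)] On $\M_+$, geodesics minimize up to their first conjugate point \cite{Cri}. In particular they minimize up to length $\pi/k$.
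\end{itemize}

On $\M_-$ and on $\M_+$ we have $\|[U,W]\|^2=|(R(W,U)U,W)|$ for $U,W\in\fp$. The two blocks of $\ad_U$ are adjoint to each other up to sign, so
\begin{equation}\label{eq:ad}
\|\ad_U\|_{\fg\to\fg}\le k\|U\|,\qquad U\in\fp .
\end{equation}

We use matrix notation in $G$. By (S1), a curve $q(t)p$ with $q(t)\in G$ has speed $\|(q^{-1}q')_\fp\|$. Two curves will be used repeatedly:
\[
g(t):=e^{-tX}e^{tY}\in G,\qquad Z(t):=e^{-t\ad_X}V\in\fg .
\]
Differentiating $g$, and splitting $e^{-t\ad_X}$ into its even and odd parts, gives
\begin{equation}\label{eq:Z}
Z=g'g^{-1}=\Ad(g)Y-X,\qquad Z_\fp=J',\qquad Z_\fk=-[X,J].
\end{equation}
Note also that $D=d(p,g(1)p)$.

\subsection{Manifold-valued tensors.}

A manifold-valued tensor is a point $\T$ of the Riemannian product $\M^{d_1\times\dots\times d_n}$. We denote its entries by $\T_i$, where $i$ is a multi-index, and assume as in \cite{DCN} that they lie outside the cut locus of $p$. Given $\Xi\in(T_p\M)^{d_1\times\dots\times d_n}$, let $D_i$ and $F_i$ be the quantities above for $X=\log_p\T_i$ and $V=\Xi_i-\log_p\T_i$. Then
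\[
\DD(\Xi)^2:=d(\T,\exp_p\Xi)^2=\sum_iD_i^2,\qquad \FF(\Xi)=\sum_iF_i .
\]
We write $\kappa_{\min}$ and $\kappa_{\max}$ for the extreme eigenvalues $\kappa_j$, taken over all entries if there are several. Zero is always an eigenvalue, and there are no conjugate points between $p$ and $\T_i$. Hence $\kappa_{\min}\le0\le\kappa_{\max}<\pi^2$, and
\[
\beta_*:=\beta(\kappa_{\max})\in(0,1].
\]
In non-positive curvature $\beta_*=1$. Finally, let $\rho$ and $h$ be the largest values of the numbers in (S3) over the non-flat irreducible factors of $\M_-$, with $\rho=0$ and $h=1$ if there are none. With $\log^+x:=\log\max\{1,x\}$, we set
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\Bigl\{1+\rho\Bigl(1+\frac{\log h}{e}\Bigr),\ \frac65+\frac{1}{2e}\log^+|\kappa_{\min}|\Bigr\}.
\end{equation}
Thus $\Lambda\le1+\frac53\rho$ in general, $\Lambda\le2$ on $\mathbb{H}^d$, and $\Lambda\le m$ on $\PP(m)$.

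\section{Non-asymptotic bounds for the global approximation error.}\label{sec:main}

The proof of \eqref{eq:DCN} follows the curve $s\mapsto\exp_p(X+sV)$. In negative curvature this curve can be exponentially longer than the distance between its endpoints. We instead follow the two geodesics $\exp_p(tX)$ and $\exp_p(tY)$ as they leave $p$.

\subsection{A global majorant.}

The number $\sqrt F$ is the distance between the endpoints of the curve $J$ in $T_p\M$. Our first observation is that the length of this curve bounds the true error.

\begin{lemma}[length of the Jacobi field]\label{lem:length}
Let $\M$ be locally symmetric, and let $p\in\M$ and $X,V\in T_p\M$ be arbitrary. Then $D\le L$.
\end{lemma}

\begin{proof}
Passing to the universal cover preserves $L$ and does not decrease $D$, so we may use (S1). The curve $g(t)^{-1}p$ starts at $p$ and ends at distance $D$ from $p$. Since $g(g^{-1})'=-g'g^{-1}=-Z$, its speed is $\|Z_\fp\|=\|J'\|$ by \eqref{eq:Z}.
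\end{proof}

Next, we compare the length of $J$ with its chord.

\begin{lemma}[global majorant]\label{lem:domination}
Let $\M$ be Hadamard symmetric, and let $p\in\M$ and $X,V\in T_p\M$ be arbitrary. Then $D^2\le\Lambda F$.
\end{lemma}

\begin{proof}
Both $D^2$ and $F$ are additive over the factors of $\M$, and they agree on the Euclidean factor. So we may assume that $\M$ is irreducible of non-compact type. Consider the probability densities
\[
\phi_a(t):=\frac{a\cosh(at)}{\sinh a}\quad(a>0),\qquad \phi_0:=1,
\]
on $[0,1]$. Put $a_j:=\sqrt{-\kappa_j}$, $w_j:=\beta(\kappa_j)v_j$ and $\phi:=\max_j\phi_{a_j}$. By \eqref{eq:F}, $J'=\sum_j\phi_{a_j}w_j\theta_j$ and $F=\sum_jw_j^2$. Lemma~\ref{lem:length} and the Cauchy--Schwarz inequality give
\[
D^2\le L^2\le\int_0^1\phi\,dt\ \int_0^1\sum_j\frac{\phi_{a_j}^2}{\phi}\,w_j^2\,dt\le F\int_0^1\phi\,dt .
\]
It remains to show that $\int_0^1\phi\,dt\le\Lambda$.

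[Two densities] We claim that
\begin{equation}\label{eq:TV}
\int_0^1(\phi_b-\phi_a)_+\,dt\le\min\Bigl\{1-\frac ab,\ \frac1e\log\frac ba\Bigr\},\qquad 0\le a<b .
\end{equation}
For $a=0$ the right-hand side is $1$ and there is nothing to prove. Let $a>0$. The ratio $\phi_b/\phi_a$ is strictly increasing in $t$, so the two densities cross at a single point $\tau\in(0,1)$. The left-hand side therefore equals $\Phi_a-\Phi_b$, where
\[
\Phi_a:=\int_0^\tau\phi_a\,dt=\frac{\sinh(a\tau)}{\sinh a}=\exp\Bigl(-a\int_\tau^1\coth(at)\,dt\Bigr).
\]
Put $z:=\Phi_a\in(0,1)$ and $\mu:=b/a$. Since $\coth$ is decreasing, $\Phi_b\ge z^\mu$. Young's inequality gives $z\le z^\mu/\mu+1-1/\mu$, and hence $z-z^\mu\le1-1/\mu$. From $xe^{-x}\le1/e$ we also get
\[
z-z^\mu=\int_1^\mu z^u\log\frac1z\,du\le\int_1^\mu\frac{du}{eu}=\frac{\log\mu}{e}.
\]
This proves \eqref{eq:TV}. We will combine it with the elementary bound
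\begin{equation}\label{eq:telescope}
\max_\nu\phi_{c_\nu}\le\phi_{c_0}+\sum_{\nu\ge1}(\phi_{c_\nu}-\phi_{c_{\nu-1}})_+ ,
\end{equation}
valid for any finite list $c_0<c_1<\cdots$ of non-negative numbers.

[Logarithmic bound] For $a\le1$ we have $\phi_a(t)\le\cosh t$. Apply \eqref{eq:telescope} to the list consisting of $1$ and all $a_j>1$. By \eqref{eq:TV},
\[
\int_0^1\phi\,dt\le\sinh1+\frac1e\log^+\max_ja_j\le\frac65+\frac1{2e}\log^+|\kappa_{\min}| .
\]

[Rank bound] Discard the $s_i$ in (S3) that vanish, and sort the others increasingly. Put
\[
u_0:=0,\qquad u_i:=h(s_1+\dots+s_i),\qquad \ell_i:=\max\{s_i,u_{i-1}\}.
\]
Each non-zero $a_j$ lies in some interval $(u_{i-1},u_i]$. Its expansion in (S3) must then involve an index $\ge i$, so that in fact $a_j\in[\ell_i,u_i]$. Apply \eqref{eq:telescope} to the list consisting of $0$ and all $a_j$, $\ell_i$ and $u_i$. No member of the list lies strictly between $u_{i-1}$ and $\ell_i$. Let $q:=u_{i-1}/\ell_i\in[0,1]$, so that $u_i/\ell_i\le q+h$. We use the first bound in \eqref{eq:TV} from $u_{i-1}$ to $\ell_i$, and the second from $\ell_i$ to $u_i$. The steps between $u_{i-1}$ and $u_i$ then contribute at most
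\[
1-q+\frac1e\log(q+h)\le1-q+\frac{\log h+q}{e}\le1+\frac{\log h}{e}
\]
to the integral. There are at most $\rho$ values of $i$, and $\phi_0$ contributes $1$. This proves the claim.
\end{proof}

\subsection{Two-sided bounds in non-positive curvature.}

The next lemma is the key step. It expresses $D^2$ and $F$ through the same curve $Z$.

\begin{lemma}[exact error identity]\label{lem:identity}
Let $\M$ be Hadamard symmetric, and let $p\in\M$ and $X,V\in T_p\M$ be arbitrary. Furthermore, define
\[
P(t):=\log_p(g(t)p),\qquad f(t):=\|P(t)\|=d(\exp_p(tX),\exp_p(tY)),\qquad \chi(b):=\frac{2b}{e^{2b}-1},
\]
with $\chi(0):=1$. Then
\begin{equation}\label{eq:identity}
\tfrac12(f^2)'=(Z,P),\qquad \tfrac12(f^2)''=(Z,\chi(\ad_P)Z),\qquad \tfrac12(\|J\|^2)''=\|Z\|^2 .
\end{equation}
In particular,
\[
D^2=2\int_0^1(1-t)\,(Z,\chi(\ad_P)Z)\,dt,\qquad F=2\int_0^1(1-t)\,\|Z\|^2\,dt .
\]
\end{lemma}

\begin{proof}
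Since $J''=\ad_X^2J$ and $\ad_X$ is symmetric, $\frac12(\|J\|^2)''=\|J'\|^2+\|[X,J]\|^2$. By \eqref{eq:Z} this is the third identity.

Fix $t$. Write $g(t)=e^P\sigma$ with $\sigma\in K$, and put $\tilde Y:=\Ad(\sigma)Y\in\fp$. Then
\[
Z=e^{\ad_P}\tilde Y-X,\qquad f(t+s)=d\bigl(e^{sX}p,\;e^Pe^{s\tilde Y}p\bigr).
\]
As $s$ varies, both points in the last expression move along geodesics. In a parallel frame along the connecting geodesic $u\mapsto e^{uP}p$, their initial velocities are $X$ and $\tilde Y$. The first variation formula gives $\frac12(f^2)'=(\tilde Y-X,P)$. This equals $(Z,P)$, because $e^{\ad_P}$ is symmetric and fixes $P$.

The second variation formula gives
\[
\tfrac12(f^2)''=(I'(1),I(1))-(I'(0),I(0)),\qquad\text{where } I''=\ad_P^2I,\quad I(0)=X,\quad I(1)=\tilde Y .
\]
Choose an orthonormal basis $\{\eta_j\}$ of $\fp$ with $\ad_P^2\eta_j=b_j^2\eta_j$ and $b_j\ge0$. Let $x_j$ and $y_j$ be the coordinates of $X$ and $\tilde Y$. For $b_j>0$ the $j$-th coordinate of $I(u)$ is $\bigl(x_j\sinh(b_j(1-u))+y_j\sinh(b_ju)\bigr)/\sinh b_j$, and for $b_j=0$ it is affine in $u$. Hence
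\begin{equation}\label{eq:second}
\tfrac12(f^2)''=\sum_j\frac{b_j}{\sinh b_j}\Bigl((x_j^2+y_j^2)\cosh b_j-2x_jy_j\Bigr),
\end{equation}
where a term with $b_j=0$ is read as $(y_j-x_j)^2$.

For $b_j>0$, put $\eta_j^\pm:=(\eta_j\pm b_j^{-1}[P,\eta_j])/\sqrt2$. These vectors, together with the $\eta_j$ for which $b_j=0$, are orthonormal by (S2), and $\ad_P\eta_j^\pm=\pm b_j\eta_j^\pm$. Since $\eta_j=(\eta_j^++\eta_j^-)/\sqrt2$, we have
\[
Z=\sum_{b_j=0}(y_j-x_j)\eta_j+\frac1{\sqrt2}\sum_{b_j>0}\Bigl((e^{b_j}y_j-x_j)\eta_j^++(e^{-b_j}y_j-x_j)\eta_j^-\Bigr).
\]
Now $\chi(\pm b)=e^{\mp b}\,b/\sinh b$, and
\[
\tfrac12e^{-b}(e^by-x)^2+\tfrac12e^{b}(e^{-b}y-x)^2=(x^2+y^2)\cosh b-2xy .
\]
So $(Z,\chi(\ad_P)Z)$ equals the right-hand side of \eqref{eq:second}. The integral formulas follow by integrating twice from $t=0$.
\end{proof}

The operator $\chi(\ad_P)$ is controlled by the distance between the two geodesics alone. This is why the distance to $p$ drops out of the next estimate. Define the positive increasing function
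\begin{equation}\label{eq:omega}
\omega(x):=2\int_0^1(1-t)e^{2xt}\,dt=\frac{e^{2x}-1-2x}{2x^2}=1+\frac23x+\mathcal{O}(x^2),\qquad x\in\R .
\end{equation}

\begin{lemma}[two-sided envelope]\label{lem:envelope}
Let $\M$ be Hadamard symmetric with curvature at least $-k^2$, and let $p\in\M$ and $X,V\in T_p\M$ be arbitrary. Then
\begin{equation}\label{eq:envelope}
\omega(-kD)\,D^2\le F\le\omega(kD)\,D^2,
\end{equation}
and consequently
\begin{equation}\label{eq:additive}
-\tfrac13kF\le D-\sqrt F\le kF .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $V\ne0$, so that $f$ is positive and smooth on $(0,1]$. By the first identity in \eqref{eq:identity}, $Z=f'P/f+Z^\perp$ with $Z^\perp\perp P$. Since $\chi(\ad_P)$ is symmetric and fixes $P$, the second identity becomes
\[
ff''=(Z^\perp,\chi(\ad_P)Z^\perp).
\]
The function $\chi$ is decreasing, because $1/\chi(b)=\int_0^1e^{2bu}du$. By \eqref{eq:ad}, the spectrum of $\ad_P$ lies in $[-kf,kf]$. Therefore
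\begin{equation}\label{eq:ode}
\frac{2k}{e^{2kf}-1}\,\|Z^\perp\|^2\le f''\le\frac{2k}{1-e^{-2kf}}\,\|Z^\perp\|^2 .
\end{equation}
For $c=\pm k$ let $\Psi_c(s):=\omega(cs)s^2$. Then $\Psi_c'(s)=(e^{2cs}-1)/c$, which is positive for $s>0$, and $\Psi_c''(s)=2e^{2cs}$. From \eqref{eq:ode} we obtain
\begin{align*}
(\Psi_k\circ f)''&\ge2e^{2kf}(f')^2+2\|Z^\perp\|^2\ge2\|Z\|^2,\\
(\Psi_{-k}\circ f)''&\le2e^{-2kf}(f')^2+2\|Z^\perp\|^2\le2\|Z\|^2 .
\end{align*}
Recall that $2\|Z\|^2=(\|J\|^2)''$. The functions $\Psi_{\pm k}\circ f$ and $\|J\|^2$ tend to zero together with their first derivatives as $t\downarrow0$, because $f(0)=0$ and $|f'|\le\|Z\|$ is bounded. Integrating twice yields $\Psi_{-k}(D)\le F\le\Psi_k(D)$, which is \eqref{eq:envelope}.

For $x\ge0$ we have $(1+x)\,\omega(-x)\ge1$, which is a rearrangement of $\tanh x\le x$. We also have $(1-\frac23x)\,\omega(x)\le1$, because $\omega(x)=\sum_{\nu\ge0}2(2x)^\nu/(\nu+2)!$ and $(\nu+2)!\ge2\cdot3^\nu$. So \eqref{eq:envelope} implies
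\begin{equation}\label{eq:ratio}
\bigl(1-\tfrac23kD\bigr)F\le D^2\le(1+kD)F .
\end{equation}
The left inequality gives $(D+\frac13kF)^2\ge F$. The right one gives $D\le\frac12kF+(F+\frac14k^2F^2)^{1/2}\le\sqrt F+kF$.
\end{proof}

\subsection{Two-sided bounds in non-negative curvature.}

On the compact factor the curve $Z$ has constant norm, and a variant of the proof of Lemma~\ref{lem:length} suffices. The resulting estimate is of the same kind as those that follow from \cite{LC}, but holds for all $X$ and $V$.

\begin{lemma}[compact type]\label{lem:compact}
Let $\M$ be simply connected and symmetric of compact type, with curvature at most $k^2$. Furthermore, let $p\in\M$ and $X,V\in T_p\M$ be arbitrary. Then
\[
D\le\|V\|\qquad\text{and}\qquad|D-\sqrt F|\le\tfrac12k\|V\|^2 .
\]
\end{lemma}

\begin{proof}
By (S2), $e^{\ad_U}$ is orthogonal for $U\in\fp$. Hence $\|J'\|\le\|Z\|=\|V\|$ and $\|J(t)\|\le t\|V\|$. Lemma~\ref{lem:length} gives $D\le\|V\|$. If $\|V\|>\pi/k$, then $|D-\sqrt F|\le\|V\|\le k\|V\|^2/\pi$, and we are done.

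Otherwise $d(p,e^{J(1)}p)=\sqrt F$ by (S4). Put $q(t):=g(t)^{-1}e^{J(t)}$. By the triangle inequality,
\[
|D-\sqrt F|\le d(g(1)p,e^{J(1)}p)=d(q(0)p,q(1)p).
\]
The formula for the differential of the group exponential and \eqref{eq:Z} give
\[
q^{-1}q'=\int_0^1e^{-u\ad_J}Z_\fp\,du-e^{-\ad_J}Z .
\]
The $\fp$-component of the integral is $\int_0^1\cosh(u\ad_J)Z_\fp\,du$. This is also the $\fp$-component of $\frac12\int_{-1}^1e^{-u\ad_J}Z\,du$. So, by \eqref{eq:ad}, the speed of $q(t)p$ is at most
\[
\frac12\int_{-1}^1\bigl\|(e^{-u\ad_J}-e^{-\ad_J})Z\bigr\|\,du\le\frac12\int_{-1}^1(1-u)\,du\;\|\ad_J\|\,\|Z\|\le kt\|V\|^2 .
\]
Integration over $t\in[0,1]$ proves the claim.
\end{proof}

\subsection{Bounds on general symmetric Riemannian manifolds.}

We can now combine the two factors and pass to tensors.

\begin{theorem}[global error on symmetric manifolds]\label{thm:main}
Let $\M$ be a simply connected symmetric Riemannian manifold with sectional curvatures in $[-k^2,k^2]$, and let $p\in\M$. Furthermore, let $\T\in\M^{d_1\times\dots\times d_n}$ have no entry in the cut locus of $p$, and let $\beta_*$, $\Lambda$ and $\omega$ be as above. Then the following hold for every $\Xi\in(T_p\M)^{d_1\times\dots\times d_n}$.
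\begin{itemize}
\item[(i)] The curvature corrected error majorizes the global error:
\[
\DD(\Xi)^2\le\max\{\Lambda,\beta_*^{-2}\}\,\FF(\Xi).
\]
\item[(ii)] Their relative discrepancy is controlled by the largest entrywise error:
\[
\Bigl|\DD(\Xi)-\sqrt{\FF(\Xi)}\Bigr|\le k\beta_*^{-2}\Bigl(\max_i\sqrt{F_i}\Bigr)\sqrt{\FF(\Xi)} .
\]
\item[(iii)] If the curvature is non-positive, then $\beta_*=1$ and
\[
\sum_i\omega(-kD_i)D_i^2\le\FF(\Xi)\le\sum_i\omega(kD_i)D_i^2 .
\]
\end{itemize}
If $\M$ is only complete and locally symmetric, then (i), the upper bound for $\DD$ in (ii) and the left inequality in (iii) still hold. The other two inequalities hold provided that $\max\{\Lambda,\beta_*^{-2}\}F_i\le\inj(\T_i)^2$ for all $i$, where $\inj$ is the injectivity radius.
\end{theorem}

\begin{proof}
Fix an entry and split it along $\M_-\times\M_+$, so that $D_i^2=D_-^2+D_+^2$ and $F_i=F_-+F_+$. By \eqref{eq:F} and the monotonicity of $\beta$, the compact part of the residual satisfies $\|V_+\|^2\le\beta_*^{-2}F_+$. Lemmas~\ref{lem:domination} and \ref{lem:compact} give
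\begin{equation}\label{eq:entry}
D_i^2\le\Lambda F_-+\beta_*^{-2}F_+\le\max\{\Lambda,\beta_*^{-2}\}F_i,
\end{equation}
and summation proves (i).

Next, the reverse triangle inequality in $\R^2$, \eqref{eq:additive} and Lemma~\ref{lem:compact} give
\[
|D_i-\sqrt{F_i}|\le|D_--\sqrt{F_-}|+|D_+-\sqrt{F_+}|\le kF_-+\tfrac12k\beta_*^{-2}F_+\le k\beta_*^{-2}F_i .
\]
The reverse triangle inequality over the entries then yields $|\DD-\sqrt\FF|\le k\beta_*^{-2}(\sum_iF_i^2)^{1/2}$, which implies (ii). Summing \eqref{eq:envelope} over the entries proves (iii).

Finally, let $\M$ be locally symmetric, and lift $p$, $\log_p\T$ and $\Xi$ to the universal cover. This preserves $F_i$ and replaces $D_i$ by some $\tilde D_i\ge D_i$. Since $s\mapsto\omega(-ks)s^2$ is increasing for $s\ge0$, all upper bounds for the true error descend to $\M$. Under the stated condition, \eqref{eq:entry} gives $\tilde D_i\le\inj(\T_i)$. A geodesic realizing $\tilde D_i$ then projects to a minimizing geodesic, so $D_i=\tilde D_i$.
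\end{proof}

\begin{remark}
Since $\FF\le\beta(\kappa_{\min})^2\epsilon^2$, part (ii) implies \eqref{eq:DCN}. It also identifies when the expansion is accurate. On a Hadamard symmetric space it suffices that every entry has corrected error $\sqrt{F_i}$ small compared with the curvature scale $1/k$. Neither the number of entries nor their distance to $p$ matters.
\end{remark}

\begin{remark}
In non-positive curvature $\|J'(t)\|\le\cosh(t\sqrt{-\kappa_{\min}})\|V\|$, so Lemma~\ref{lem:length} also gives $D\le\beta(\kappa_{\min})\|V\|$. The roles of $X$ and $Y$ can be exchanged. Hence \eqref{eq:SW} remains true with the smaller of the two condition numbers in place of the larger.
\end{remark}

\section{Quasi-optimality of curvature corrected approximation.}\label{sec:quasi}

The strategy of \cite{DCN} is to minimize $\FF$ over a set $\mathcal{S}$ of admissible approximations. Because Theorem~\ref{thm:main} holds on the whole tangent space, we can compare the result with every competitor in $\mathcal{S}$, including a global minimizer of the true error.

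\begin{corollary}[quasi-optimality]\label{cor:quasi}
Let $\M$ be Hadamard symmetric with curvature at least $-k^2$. Furthermore, let $\mathcal{S}\subset(T_p\M)^{d_1\times\dots\times d_n}$ be any set, and let $\hat\Xi$ minimize $\FF$ over $\mathcal{S}$. Finally, let $\Xi\in\mathcal{S}$ be arbitrary, and put $\delta:=\max_iD_i(\Xi)$ and $\hat\delta:=\max_iD_i(\hat\Xi)$. Then
\[
\DD(\hat\Xi)^2\le\min\bigl\{\Lambda,\ 1+k\hat\delta,\ (1+kE)^2\bigr\}\,E^2,\qquad E:=\sqrt{\omega(k\delta)}\;\DD(\Xi).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(iii), $\FF(\hat\Xi)\le\FF(\Xi)\le E^2$. The three bounds now follow by applying to $\hat\Xi$, respectively, Theorem~\ref{thm:main}(i), the right inequality in \eqref{eq:ratio} for each entry, and Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}
The algorithm CC-tHOSVD of \cite{DCN} fixes the factor matrices of a Tucker decomposition and minimizes $\FF$ over the core by solving a linear system. Corollary~\ref{cor:quasi} compares its output with the best core for those factors. For diffusion tensors in $\PP(3)$, where $k=1/\sqrt2$, the squared error exceeds the optimum by a factor of at most $3\,\omega(\delta/\sqrt2)$, with $\delta$ the largest entrywise error of the optimum. The ratio tends to $1$ as the optimal error tends to zero, uniformly in $p$ and $\T$.
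\end{remark}

\begin{remark}
The uncorrected error has no such property. In $\mathbb{H}^2$ with curvature $-1$, let $\|X\|=r$, let $\theta\perp X$ be a unit vector, and let $\mathcal{S}=\{X+\epsilon\theta,\ X+2\epsilon X/r\}$. The uncorrected error selects the first element. As $\epsilon\to0$, the ratio of its geodesic error to that of the second element tends to $\sinh(r)/(2r)$.
\end{remark}

\section{Sharpness of the bounds.}\label{sec:sharp}

We first test the constants of Theorem~\ref{thm:main} on the standard examples, with a single data point. After that we turn to the symmetry assumption.

\subsection{Spherical and hyperbolic data.}

On the unit sphere take $V\perp X$ with $\|V\|=1$, and let $\|X\|\uparrow\pi$. Then $F=\beta_*^2\to0$, whereas $D\to\sqrt{\pi^2+1}-\pi>0$. So the factor $\beta_*^{-2}$ has the correct order in both (i) and (ii).

\begin{proposition}[sharpness of the upper envelope]
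On the hyperbolic plane of curvature $-k^2$, for every $s>0$,
\[
\sup\{F: D=s\}\ge\frac{\sinh^2(ks)}{k^2}\ge\frac12\,\omega(ks)s^2 .
\]
\end{proposition}

\begin{proof}
For $r>s$, take a triangle with vertices $p$, $\exp_pX$ and $\exp_pY$, with a right angle at $\exp_pY$, and with $\|X\|=r$ and $D=s$. Its angle $\vartheta$ at $p$ satisfies $\sinh(ks)=\sinh(kr)\sin\vartheta$. The component of $V$ orthogonal to $X$ has length $\|Y\|\sin\vartheta\ge(r-s)\sin\vartheta$. By \eqref{eq:F}, $F\ge(1-s/r)^2\sinh^2(ks)/k^2$. Now let $r\to\infty$. The second inequality is equivalent to $e^{-2ks}\ge1-2ks$.
\end{proof}

\subsection{Positive definite matrix data.}

We equip $\PP(m)$ with the affine-invariant metric, for which $k=1/\sqrt2$, and take for $p$ the identity matrix. For $X=\diag(x_i)$ and symmetric $V$ we have, see \cite[Chapter 6]{Bha},
\begin{equation}\label{eq:spd}
D=\|\log A\|_{\mathrm{Frob}},\quad A=A(X,V):=e^{-X/2}e^{X+V}e^{-X/2},\qquad
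F=\sum_{i,j}\Bigl(\frac{\sinh((x_i-x_j)/2)}{(x_i-x_j)/2}\Bigr)^2V_{ij}^2 .
\end{equation}
We will use the Dyson series
\begin{equation}\label{eq:dyson}
e^{B+C}=\sum_{\nu\ge0}\int e^{\tau_0B}Ce^{\tau_1B}\cdots Ce^{\tau_\nu B}\,d\tau_1\cdots d\tau_\nu,
\end{equation}
where the integral is over all $\tau_0,\dots,\tau_\nu\ge0$ with sum $1$. Call a pair $(A,\varphi)$ \emph{attainable} if it is a limit of pairs $(A(X,V),F(X,V))$ of a fixed size, with $X$ diagonal.

\begin{lemma}[adding a row and a column]\label{lem:border}
Let $(A,\varphi)$ be attainable in size $m$, and let $w\in\R^m$. Then
\[
\left(\begin{pmatrix}A&Aw\\w^\top A&1+w^\top Aw\end{pmatrix},\ \varphi+2\|w\|^2\right)
\]
is attainable in size $m+1$.
\end{lemma}

\begin{proof}
The attainable pairs form a closed set, so by continuity we may assume $A=A(X,V)$ and $\varphi=F(X,V)$. For large $\ell$ define
\[
X_\ell:=\begin{pmatrix}X&0\\0&-\ell\end{pmatrix},\qquad V_\ell:=\begin{pmatrix}V&v\\v^\top&0\end{pmatrix},\qquad v_i:=\frac{(x_i+\ell)/2}{\sinh((x_i+\ell)/2)}\,w_i .
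\]
Then $F(X_\ell,V_\ell)=\varphi+2\|w\|^2$, and $\ell^{-1}e^{\ell/2}v\to e^{-X/2}w$ as $\ell\to\infty$.

Apply \eqref{eq:dyson} with $B=\diag(Y,-\ell)$ and $C=X_\ell+V_\ell-B$. The $\nu$-th term has operator norm at most $e^{\|Y\|}\|v\|^\nu/\nu!$. It is block diagonal for even $\nu$ and block off-diagonal for odd $\nu$. So the upper left, upper right and lower right blocks of $e^{X_\ell+V_\ell}$ are
\begin{gather*}
e^Y+\mathcal{O}(\|v\|^2),\qquad \Bigl(\int_0^1e^{-\ell t}e^{(1-t)Y}dt\Bigr)v+\mathcal{O}(\|v\|^3),\\
e^{-\ell}+v^\top\Bigl(\int_0^1te^{-\ell t}e^{(1-t)Y}dt\Bigr)v+\mathcal{O}(\|v\|^4),
\end{gather*}
with constants independent of $\ell$. The two integrals equal $\ell^{-1}(e^Y+o(1))$ and $\ell^{-2}(e^Y+o(1))$. Multiply on both sides by $e^{-X_\ell/2}=\diag(e^{-X/2},e^{\ell/2})$. The remainders tend to zero because $\|v\|=\mathcal{O}(\ell e^{-\ell/2})$. The three blocks therefore converge to $A$, $Aw$ and $1+w^\top Aw$.
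\end{proof}

\begin{proposition}[sharpness of the lower envelope and of $\Lambda$]\label{prop:sharp}
On the spaces $\PP(m)$, with $k=1/\sqrt2$, the following hold.
\begin{itemize}
\item[(a)] For every $s>0$, with the infimum taken over all $m$, $X$ and $V$,
\[
\inf\{F:D=s\}\le\omega(-ks/\sqrt2)\,s^2\le\sqrt2\,\omega(-ks)\,s^2 .
\]
\item[(b)] For every $m\ge2$, we have $0.32\,(m-1)\le\sup_{X,\,V\ne0}D^2/F\le m$.
\item[(c)] For every $N\ge1$, there are $X$ and $V\neq0$ on $\PP(N+1)$ with $|\kappa_{\min}|=4^N$ and $D^2\ge\frac1{82}\log|\kappa_{\min}|\cdot F$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(A,\varphi)$ be attainable, and let $u$ be a unit eigenvector of $A$ with eigenvalue $\mu=e^\lambda\ge1$. Apply Lemma~\ref{lem:border} with $w=zu$. The new matrix preserves the span of $(u,0)$ and $(0,1)$, and its characteristic polynomial there is $\xi\mapsto(\xi-\mu)(\xi-1)-\xi\mu z^2$. Given $\tau>0$, it has the eigenvalue $e^{\lambda+\tau}$ if we choose
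\[
z^2=(e^\tau-1)(1-e^{-\lambda-\tau}).
\]
Start from the pair $(1,0)$ in size $1$ and repeat this step $N$ times. We obtain an attainable pair of size $N+1$ with eigenvalue $e^{N\tau}$ and with
\begin{equation}\label{eq:cost}
\varphi=2(e^\tau-1)\sum_{l=1}^N(1-e^{-l\tau})=2\bigl(N(e^\tau-1)-1+e^{-N\tau}\bigr).
\end{equation}
By \eqref{eq:spd}, along an approximating sequence we have $F\to\varphi$ and $\liminf D\ge N\tau$.

(a) Fix $s'>s$, take $\tau=s'/N$, and let $N\to\infty$. This gives $X$ and $V$ with $D>s$ and with $F$ arbitrarily close to $2(s'-1+e^{-s'})=\omega(-s'/2)s'^2$. Scaling $V$ down until $D=s$ decreases $F$. Letting $s'\downarrow s$ proves the first inequality, since $k/\sqrt2=1/2$. The second holds because $x\,\omega(-x)=1-\int_0^1e^{-2xu}du$ is increasing in $x$.

(b) Take $N=m-1$ and $\tau=3/2$. By \eqref{eq:cost}, the supremum is at least $N\tau^2/(2(e^\tau-1))>0.32\,N$. The upper bound is Lemma~\ref{lem:domination}.

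(c) Index the rows by $0,\dots,N$. Put $x_0:=0$ and $x_l:=-2^{l+1}$ for $l\ge1$, so that $|\kappa_{\min}|=(x_0-x_N)^2/4=4^N$. The gaps $\gamma_l:=x_{l-1}-x_l$ satisfy $2\gamma_l\ge|x_l|$. Let the only non-zero entries of $V$ be
\[
V_{l-1,l}=V_{l,l-1}:=2e\,\frac{\gamma_l/2}{\sinh(\gamma_l/2)}\ge e\,|x_l|\,e^{-\gamma_l/2},\qquad l=1,\dots,N .
\]
Then $F=8e^2N$. With $B=X$ and $C=V$, all terms of \eqref{eq:dyson} have non-negative entries. Keeping the term $\nu=N$ and using $\sum_l\gamma_l=-x_N$, we find
\[
A_{0N}=e^{-x_N/2}(e^{X+V})_{0N}\ge e^N\int_{\tau_l\ge0,\ \tau_1+\dots+\tau_N\le1}\ \prod_{l=1}^N|x_l|e^{-|x_l|\tau_l}\,d\tau_1\cdots d\tau_N .
\]
The integral is the probability that a sum of independent exponential random variables, of total mean $\sum_l2^{-l-1}<\frac12$, is at most $1$. By Markov's inequality it is at least $\frac12$. Since $A$ is positive definite, $\lambda_{\max}(A)\ge\lambda_{\max}(A)-\lambda_{\min}(A)\ge2A_{0N}\ge e^N$. Hence $D\ge N$ and $D^2/F\ge N/(8e^2)$. The claim follows from $8e^2\log4<82$.
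\end{proof}

\begin{remark}
The value $F=2(s-1+e^{-s})$ in the proof of (a) satisfies $s-\sqrt F\sim F/6$ as $s\to0$ and $s-\sqrt F\sim F/2$ as $s\to\infty$. So, as a bound that is independent of the dimension, $D-\sqrt F\le kF$ has the correct order for both small and large errors.
\end{remark}

\subsection{The role of symmetry.}

Curvature bounds alone do not allow any bound for $D$ in terms of $F$. To see this, equip $\R^2$ with the metric $dy^2+\psi(y)^2dx^2$, where $\psi$ is smooth, $0\le\psi''\le\psi$, $\psi=1$ on $(-\infty,1]$ and $\psi>1$ on $(1,\infty)$. This is a Hadamard surface with curvature $-\psi''/\psi\in[-1,0]$. Take $p=(0,0)$, $X=r\partial_x$ and $V=2\partial_y$. The metric is flat near the $x$-axis, so $F=4$ for every $r$.

Put $\ell:=\|Y\|=\sqrt{r^2+4}$. By Clairaut's relation, the unit speed geodesic in direction $Y$ satisfies $\dot y^2=1-r^2/(\ell^2\psi(y)^2)\ge4/\ell^2$. Hence $y\ge3/2$ on the last quarter of $[0,\ell]$, and there $\dot y\ge c:=(1-\psi(3/2)^{-2})^{1/2}>0$. It follows that $D\ge c\ell/4\to\infty$ as $r\to\infty$.

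In fact, the inequality of Lemma~\ref{lem:length} singles out exactly the manifolds considered in this work.

\begin{proposition}[characterization of local symmetry]
A complete Riemannian manifold satisfies $D\le L$ for all $p$ and all $X,V\in T_p\M$ if and only if it is locally symmetric.
\end{proposition}

\begin{proof}
One direction is Lemma~\ref{lem:length}. For the other, fix $X$ and $V$, and evaluate $D$, $F$, $J$ and $L$ at $(sX,sV)$ as $s\downarrow0$. Write $Q:=(R(V,X)X,V)$ and $Q_U:=((\nabla_UR)(V,X)X,V)$.

By \cite[Theorem 3]{Pen}, for small $v,w\in T_p\M$ the vector $\log_{\exp_pv}(\exp_pw)$, transported back to $p$, equals
\[
w-v+\tfrac16R(w,v)(v-2w)+\tfrac1{24}(\nabla_vR)(w,v)(2v-3w)+\tfrac1{24}(\nabla_wR)(w,v)(v-2w)
\]
up to terms of order five. Taking the squared norm with $v=sX$ and $w=sY$ gives
\[
D^2=s^2\|V\|^2-\tfrac13s^4Q-\tfrac1{12}s^5(2Q_X+Q_V)+\mathcal{O}(s^6).
\]
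On the other hand, the Jacobi equation gives, in $C^1[0,1]$,
\[
J(t)=stV-\tfrac16s^3t^3R(V,X)X-\tfrac1{12}s^4t^4(\nabla_XR)(V,X)X+\mathcal{O}(s^5).
\]
In particular $J'(t)-J(1)=\mathcal{O}(s^3)$. Since $\int_0^1J'\,dt=J(1)$, we get
\[
L^2\le\int_0^1\|J'\|^2dt=\|J(1)\|^2+\int_0^1\|J'-J(1)\|^2dt=s^2\|V\|^2-\tfrac13s^4Q-\tfrac16s^5Q_X+\mathcal{O}(s^6).
\]
So $D\le L$ forces $Q_V\ge0$. Replacing $V$ by $-V$ changes the sign of $Q_V$, and hence $Q_V=0$. By the symmetries of $R$, this means that $((\nabla_VR)(X,V)V,X)=0$ for all $X$ and $V$. It is classical that this condition implies $\nabla R=0$, see \cite{VW}.
\end{proof}

\section{Conclusions.}\label{sec:conclusions}

We asked whether the curvature corrected error describes the global approximation error beyond the asymptotic regime of \eqref{eq:DCN}.

\paragraph{Global validity.}
On Hadamard symmetric spaces, each of the two errors bounds the other through explicit functions that involve only the curvature bound. In addition, the corrected error majorizes the global error up to a constant that depends only on the rank. Compact factors contribute the factor $\beta_*^{-2}$, whose order cannot be improved.

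\paragraph{Guarantees for algorithms.}
On Hadamard symmetric spaces, a minimizer of the corrected error over any set is quasi-optimal for the global error, with a factor that does not depend on the distance between the data and the point of linearization.

\paragraph{Remaining gaps.}
Our constants are optimal up to absolute factors, but we have not determined their exact values. In particular, the smallest $c$ for which $\omega(-ckD)D^2\le F$ holds on all Hadamard symmetric spaces lies in $[1/\sqrt2,1]$, and its value remains open.

\end{document}
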